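\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\lesp{\le_{\rm sp}}
\def\eqsp{=_{\rm sp}}

\begin{document}

\title{\Large Least Favorable Missingness Patterns\\ for the Spectrum of Independent Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvalue thresholds for counting factors in incomplete data are often computed from missing rates, although many patterns share the same rates. We determine which of these patterns produces the largest sample eigenvalues. The data are Gaussian with independent features, the pattern is independent of the data, and missing entries are set to zero. Given the number of observations of each feature, the monotone pattern created by attrition makes the top eigenvalue stochastically largest. This holds at every sample size, for arbitrary feature variances, and for every convex increasing spectral statistic. If the variances are equal and only the total number $N$ of observed entries of a $d\times n$ matrix is given, with $d\le n$, the least favorable pattern fills complete rows one after another. Every pattern is then dominated in distribution by a complete $\lceil N/n\rceil\times n$ Gaussian matrix. In the equal-variance case we deduce the exact range of the noise edge at a given missing rate, and the smallest rate-based thresholds that control overestimation of the number of diagonal spikes under all patterns.
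\end{abstract}

\section{Introduction}

A common way to count the factors in a high-dimensional dataset is to count the sample eigenvalues that exceed what noise alone could produce \citep{onatski,ke}. For complete Gaussian data with isotropic noise, this level is given by the largest root of a Wishart matrix \citep{johnstone}. Missing entries move it. When entries are lost independently of one another, their effect on the spectrum is well studied \citep{jurczak,cheng}. In panel surveys and financial records, however, losses are strongly dependent: a series that stops usually does not resume.

\citet{zeng} recently proposed the Missingness-Adaptive Thresholding Estimator (MATE), which compares the eigenvalues of the zero-filled sample covariance matrix with a threshold computed from missing rates. Their examples show that two mechanisms with the same overall rate can have different noise edges. This suggests a question that, as far as we know, has not been considered. \emph{Among all missingness patterns with given rates, which one makes the noise look most like a factor?} Such a pattern determines the smallest threshold that can safely be computed from the rates. It is not clear in advance that a single pattern is worst at all significance levels.

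Our contributions are threefold. All of them concern Gaussian data with independent features and a pattern that is independent of the data. First, given the number of observations of each feature, the monotone pattern is least favorable (Theorem~\ref{thm:rows}). The comparison is an exact stochastic domination, valid for all dimensions, all feature variances and all convex increasing spectral statistics. Second, for equal variances we compare monotone patterns with each other and find the least favorable pattern given only the number $N$ of observed entries (Theorem~\ref{thm:total}). In particular, let $Y$ be a $d\times n$ standard Gaussian matrix with $d\le n$, and let $B$ be any zero-one matrix with $N$ ones. Then
\begin{equation}\label{eq:intro}
\PP\{\|Y\circ B\|>t\}\le \PP\{\|Y_{\lceil N/n\rceil\times n}\|>t\}\quad\text{for all }t,
\end{equation}
where $Y_{m\times n}$ is a complete $m\times n$ standard Gaussian matrix. Third, again for equal variances, we obtain the exact range of the noise edge at a given overall rate, and a sharp closed-form bound at given feature-specific rates (Theorems~\ref{thm:range} and \ref{thm:edge}). For diagonal spiked models, the comparisons give thresholds for MATE that are valid under every pattern (Corollary~\ref{cor:mate}).

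The closest result we know is the extremum principle of \citet{brailovskaya}. It constrains the largest row and column counts, and it compares moments rather than tail probabilities. We show in Section~\ref{sec:limits} that its extremal pattern is not extremal in distribution. Inequalities such as \eqref{eq:intro} thus require more than a comparison of moments. Our proof uses dynamic programming over log-concave spectral functions.

\paragraph{Organization} Section~\ref{sec:model} describes the model and reviews earlier bounds. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Proofs and technical lemmas are in the Appendix.

\section{Model setting}\label{sec:model}

\paragraph{Notations} We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $q=\max\{d,n\}$. The operator norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, the Hadamard product is $\circ$, and $\sharp$ denotes cardinality. The cone of $q\times q$ positive semidefinite matrices is $\SS_+^q$, with the Loewner order. Smaller matrices are padded with zeros when necessary. A matrix $U$ is an isometry if $U^\top U=I$.

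\subsection{Data and estimator}

\begin{assumption}\label{ass:data}
The data matrix is $X=\Sigma^{1/2}Y$, where $Y\in\RR^{d\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $\Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2)$ with all $\sigma_i>0$.
\end{assumption}

Rows are features and columns are samples. The assumption covers isotropic noise, diagonal anisotropic noise, and the diagonal spiked models for which \citet{zeng} derive their thresholds.

\begin{assumption}\label{ass:mask}
The pattern $B=[b_{ij}]\in\{0,1\}^{d\times n}$, with $b_{ij}=1$ when $x_{ij}$ is observed, is nonrandom and nonzero.
\end{assumption}

A random pattern independent of $X$ is covered by conditioning, whatever the dependence among its entries. Let $X^o=X\circ B$, and let $\hat\lambda_1^o\ge\dots\ge\hat\lambda_d^o$ be the eigenvalues of $S_n^o=X^oX^{o\top}/n$. MATE with threshold $v$ and margin $\epsilon_n$ is
\[
\hat r(v,\epsilon_n)=\sharp\{i\in[d]:\hat\lambda_i^o>v+\epsilon_n\}.
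\]
Write $n_i=\sum_jb_{ij}$ and $N=\sum_in_i$. The next assumption is used only for limits.

\begin{assumption}\label{ass:limit}
As $n\to\infty$, $d/n\to\gamma\in(0,\infty)$ and $N/(dn)\to p\in(0,1]$.
\end{assumption}

\subsection{Missing data}

\subsubsection{Patterns and their comparison}

A pattern is \emph{monotone} if the sets $\{j:b_{ij}=1\}$, $i\in[d]$, are nested. After permuting rows and columns it is a \emph{Young diagram} $\{(i,j):j\le n_i\}$ with $n_1\ge\dots\ge n_d\ge0$. We identify a pattern with its set of observed cells.

Two monotone patterns are attached to $B$. The \emph{monotone rearrangement} $B^*$ has entries $b^*_{ij}=\mathbf 1\{j\le n_i\}$. The \emph{packed pattern} $L_N$ consists of the first $N$ cells of the matrix, taken row by row if $d\le n$ and column by column if $d>n$.

\begin{definition}
Let $\mathcal F$ be the class of continuous, convex, nondecreasing functions $f:\SS_+^q\to\RR$ that depend only on the eigenvalues. For random matrices $Z$ and $Z'$ with at most $q$ rows and columns, write $Z\lesp Z'$ if
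\[
\PP\{f(Z^\top Z)>t\}\le\PP\{f(Z'^\top Z')>t\}\quad\text{for all }f\in\mathcal F,\ t\in\RR.
\]
Write $Z\eqsp Z'$ if their nonzero singular values have the same joint law.
\end{definition}

The class $\mathcal F$ contains the top eigenvalue, the sum of the top $k$ eigenvalues, $\tr W^k$, and $\sum_i(\lambda_i(W)-v)_+$.

\subsubsection{Existing results for structured patterns}

\citet{bvh} and \citet{brailovskaya} bound $\|Y\circ B\|$, and the norms of more general matrices with independent entries, with leading term $(\max_i\sum_jb_{ij})^{1/2}+(\max_j\sum_ib_{ij})^{1/2}$. The second paper reaches the Tracy--Widom scale by showing that block-diagonal patterns maximize moments. These bounds are better than \eqref{eq:intro} for evenly spread patterns. Once one row and one column are complete, their leading term is $\sqrt n+\sqrt d$, however much is missing elsewhere.

The theory of \citet{bbvh} and \citet{bcsvh} locates $\|Y\circ B\|$ for each given $B$, up to $O(q^{1/4}\log^{3/4}q)$, through a variational problem in $d+n$ variables. It does not identify the extremal pattern. Its error is also larger than the margin $\epsilon_n$ of MATE, which may be close to $n^{-2/3}$ on the eigenvalue scale.

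Matrices shaped like Young diagrams have been studied in their own right. The triangular case is treated by \citet{dykema} and \citet{cheliotis}, and exact laws for complex Gaussian entries are given by \citet{adler}. Limiting spectral distributions were found by \citet{bisi} for self-conjugate shapes. A recent preprint \citep{hear} treats general shapes through a scalar equation and determines which shapes have the same limit. For the deterministic matrix $B$ itself, the inequality $\|B\|\le\|B^*\|$ is known from spectral graph theory \citep{bfp}.

\section{Least favorable patterns}\label{sec:main}

\subsection{Given the feature-specific rates}

\subsubsection{A warm-up case: two features}

For $d=2$, the pattern affects the spectrum only through $n_1$, $n_2$ and the angle between the two rows. The angle is independent of the row norms, and its absolute cosine increases stochastically with the number of jointly observed samples. So the nested pattern is least favorable, even conditionally on the row norms.

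This argument fails for three features. Take rows in $\RR^2$ with supports $\{1\}$, $\{2\}$, $\{1,2\}$ and squared norms $1$, $1$, $2$. Then $\|X^o\|^2=3$. After monotone rearrangement, $\|X^o\|^2=2+2|\cos\theta|$ for a uniform angle $\theta$, and this can be smaller than $3$. The comparison nevertheless holds once the norms are averaged out.

\subsubsection{The general case}

\begin{theorem}\label{thm:rows}
Under Assumptions~\ref{ass:data} and \ref{ass:mask}, $X\circ B\lesp X\circ B^*$.
\end{theorem}

The proof reveals the rows from the shortest to the longest. An adversary may place each new row in any subspace of the prescribed dimension after seeing the earlier rows. We show that a subspace containing all earlier rows is an optimal choice whenever one exists. The monotone pattern makes such a choice at every step without looking at the data.

\begin{remark}
Only monotone patterns are least favorable for all $f\in\mathcal F$. Indeed,
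\[
\EE\tr(X^oX^{o\top})^2=\sum_i\sigma_i^4n_i(n_i+2)+\sum_{i\ne k}\sigma_i^2\sigma_k^2\sum_jb_{ij}b_{kj},
\]
and $\sum_jb_{ij}b_{kj}=\min\{n_i,n_k\}$ for all $i\neq k$ exactly when $B$ is monotone.
\end{remark}

\subsection{Given the overall rate}

We now take equal variances and allow observations to move between features.

\begin{theorem}\label{thm:total}
Let $Y\in\RR^{d\times n}$ have i.i.d. $\mathcal N(0,1)$ entries.
\begin{itemize}
\item[(a)] Let $D,D'\subset[d]\times[n]$ be Young diagrams with the same number of cells. If
\begin{equation}\label{eq:anti}
\sharp\{(i,j)\in D:i+j>s\}\le\sharp\{(i,j)\in D':i+j>s\}\quad\text{for all integers }s,
\end{equation}
then $Y\circ D\lesp Y\circ D'$.
\item[(b)] For every nonrandom pattern $B$ with $N\ge1$ observed entries,
\[
Y\circ B\ \lesp\ Y\circ L_N\ \lesp\ Y_{\lceil N/q\rceil\times q}.
\]
\end{itemize}
\end{theorem}

Every upper tail bound for the largest Wishart root therefore transfers to all patterns without loss. For example, Gordon's bounds \citep[Theorem~II.13]{davidson} give, with $m=\lceil N/q\rceil$ and $t\ge0$,
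\begin{equation}\label{eq:gordon}
\EE\|Y\circ B\|\le\sqrt q+\sqrt m,\qquad
\PP\{\|Y\circ B\|>\sqrt q+\sqrt m+t\}\le e^{-t^2/2}.
\end{equation}

\begin{remark}
For moments, part (b) extends to general variance profiles. Let $Z$ have independent symmetric entries with $\EE z_{ij}^{2k}\le s_{ij}(2k-1)!!$ for all $k\ge1$, where $s_{ij}\in[0,1]$. Take independent $b_{ij}\sim{\rm Bernoulli}(s_{ij})$. Expanding the trace shows that $\EE\tr(ZZ^\top)^k$ is at most the same moment of $Y\circ B$. By part (b), it is at most that of $Y_{m\times q}$, where $m=\lceil\sum b_{ij}/q\rceil$ is random and independent of the entries.
\end{remark}

\subsection{The noise edge}

Define
\[
v_-=p(1+\sqrt\gamma)^2,\qquad
v_+=\begin{cases}(1+\sqrt{p\gamma})^2,&\gamma\le1,\\ (\sqrt p+\sqrt\gamma)^2,&\gamma>1.\end{cases}
\]

\begin{theorem}\label{thm:range}
Suppose Assumptions~\ref{ass:data}--\ref{ass:limit} hold with $\Sigma=\sigma^2I_d$. For every $\delta>0$,
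\[
\PP\{v_--\delta\le\hat\lambda_1^o/\sigma^2\le v_++\delta\}\to1.
\]
Conversely, every point of $[v_-,v_+]$ is the limit in probability of $\hat\lambda_1^o/\sigma^2$ for some sequence of random patterns, independent of $X$, whose non-missing rate tends to $p$.
\end{theorem}

The homogeneous threshold $\sigma^2v_-$ of \citet{zeng} is thus the lowest noise edge that any pattern can have. As $p\to0$ it tends to zero, whereas $v_+$ tends to $\max\{1,\gamma\}$.

When the feature-specific counts are given, discard the empty rows and sort the others, so that $n_1\ge\dots\ge n_d\ge1$. Put
\begin{equation}\label{eq:tau}
\tau=\min_{z>\max_i(n_i+i)}\Psi(z),\qquad
\Psi(z)=(z-d)\prod_{i=1}^d\Big(1+\frac1{z-n_i-i}\Big).
\end{equation}
For complete data the product telescopes and $\tau=(\sqrt n+\sqrt d)^2$.

\begin{theorem}\label{thm:edge}
Let $Y$ have i.i.d. $\mathcal N(0,1)$ entries, let $q\ge2$, and let $B$ be a nonrandom pattern with row counts $n_1\ge\dots\ge n_d\ge1$. There is a universal constant $C$ such that, for $t\ge0$ and $\Delta=C(q^{1/4}\log^{3/4}q+t)$,
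\[
\PP\{\|Y\circ B\|>\sqrt\tau+\Delta\}\le e^{-t^2},\qquad
\PP\big\{\big|\|Y\circ B^*\|-\sqrt\tau\big|>\Delta\big\}\le e^{-t^2}.
\]
\end{theorem}

The second inequality shows that the first is sharp to leading order. It is an edge counterpart of the results on Young diagrams cited in Section~\ref{sec:model}. The point of the theorem is that $\tau$ bounds every pattern with these counts.

\subsection{Estimating the number of factors}

For $\beta\in(0,1)$, let $v_\beta^*$ and $v_\beta^L$ be the $(1-\beta)$-quantiles of $\sigma^2\|Y\circ B^*\|^2/n$ and $\sigma^2\|Y\circ L_N\|^2/n$. The first depends on $B$ only through $n_1,\dots,n_d$, and the second only through $N$.

\begin{corollary}\label{cor:mate}
Suppose Assumptions~\ref{ass:data} and \ref{ass:mask} hold. Let $\sigma^2$ be a known noise level, $I=\{i:\sigma_i^2>\sigma^2\}$ and $r=\sharp I$.
\begin{itemize}
\item[(a)] For $v\in\{v_\beta^*,v_\beta^L\}$, we have $\PP\{\hat r(v,0)>r\}\le\beta$. No threshold below $v_\beta^*$ has this property for all such $\Sigma$ and all patterns with the given $n_1,\dots,n_d$. No threshold below $v_\beta^L$ has it for all such $\Sigma$ and all patterns with the given $N$.
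\item[(b)] Suppose also that Assumption~\ref{ass:limit} holds. Let $v=\sigma^2(\sqrt q+\sqrt{N/q})^2/n$, and let $\epsilon_n\to0$ with $\epsilon_nn^{2/3}\to\infty$. Then $\PP\{\hat r(v,\epsilon_n)\le r\}\to1$. If moreover $r$ is fixed, $\min_{i\in I}n_i\to\infty$ and $\liminf\min_{i\in I}\sigma_i^2n_i/n>\sigma^2v_+$, then $\PP\{\hat r(v,\epsilon_n)=r\}\to1$.
\end{itemize}
\end{corollary}

These thresholds are the price of using rates alone. Simulating the null model on the observed pattern itself gives a threshold that is no larger.

\begin{remark}
In a factor model $X=\Lambda F+\sigma Y$ with general loadings, $(\Lambda F)\circ B$ can have high rank, and the corollary does not apply to MATE. It has a counterpart for
\[
\tilde r=\min\{{\rm rank}(M):\|(X-M)\circ B\|^2\le nv\},
\]
which equals $\hat r(v,0)$ on complete data. Taking $M=\Lambda F$ shows that $\PP\{\tilde r>{\rm rank}(\Lambda)\}\le\beta$ for $v\in\{v^*_\beta,v^L_\beta\}$ and all loadings. We do not claim that $\tilde r$ can be computed efficiently.
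\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Attrition at a constant pace}

Take $d=n$, $\Sigma=I_d$ and $n_i=n+1-i$, so that $p=1/2$. With $u=z-n-1$ we have $\Psi=(u+1)(1+1/u)^n$, which is smallest at $u=n$. Hence $\tau/n\to e$, the edge of the triangular law of \citet{dykema}. The feature-specific formula of \citet{zeng}, applied to the same rates, gives
\[
\min_{\alpha>1}\Big\{\alpha+\int_0^1\frac{\alpha t}{\alpha-t}\,{\rm d}t\Big\}=\min_{\alpha>1}\alpha^2\log\frac{\alpha}{\alpha-1}\approx2.455.
\]
If the losses are in fact monotone, MATE with this threshold finds a factor in pure noise with probability tending to one. Table~\ref{tab} collects the limits.

\begin{table}[h]
\centering\small
\caption{Limits of $\hat\lambda_1^o$ for pure noise with $\gamma=1$ and $p=1/2$, computed from the formulas.}\label{tab}
\begin{tabular}{llc}
\toprule
Pattern & Role & Limit\\
\midrule
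Independent, homogeneous & Smallest at this overall rate & $2$\\
Independent, rates uniform on $[0,1]$ & Feature-specific MATE threshold & $2.455$\\
Monotone, rates uniform on $[0,1]$ & Largest at these feature rates & $e\approx2.718$\\
Packed & Largest at this overall rate & $3/2+\sqrt2\approx2.914$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two comparisons that fail}\label{sec:limits}

\paragraph{Correlated features} Theorem~\ref{thm:rows} does not extend to all $\Sigma$. Let $d=n=2$, let both rows of $X$ equal a standard Gaussian vector $(g_1,g_2)$, and let $B=I_2$. Then $\|X\circ B\|^2=\max\{g_1^2,g_2^2\}$ and $\|X\circ B^*\|^2=2g_1^2$. As $t\to0$, these are at most $t$ with probabilities of order $t$ and $\sqrt t$, respectively. So the second does not dominate the first.

\paragraph{Bounded row and column counts} Consider $n\times n$ patterns with two ones in each row and column, with $n$ even. The pattern with $2\times2$ diagonal blocks maximizes all moments $\EE\tr(ZZ^\top)^k$ of $Z=Y\circ B$ \citep[Corollary~1.9]{brailovskaya}. It does not maximize all tail probabilities of the norm.

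To see this, note that $\PP\{\|Z\|\le t\}\sim(t/\sqrt{2\pi})^{2n}V_B$ as $t\to0$, where $V_B$ is the volume of the set of contractions supported on $B$. A $2\times2$ block has volume $\int_{|x|\le1}\pi(1-|x|^2)^{1/2}{\rm d}x=2\pi^2/3$, so the block pattern has $V_B=(2\pi^2/3)^{n/2}$.

Now let the bipartite graph of $B$ be a single cycle. The last row of a contraction lies in the unit disk. The other rows form a path with weights $x_1,\dots,x_{2n-2}$ and weighted adjacency matrix $J$. We have $\|J\|<1$ exactly when the pivots $\rho_0=1$, $\rho_k=1-x_k^2/\rho_{k-1}$ of $I-J$ are positive. Substituting $x_k=\rho_{k-1}^{1/2}u_k$ with $|u_k|<1$ gives the volume $2(\pi/2)^{2n-3}$ for the path. Hence $V_B\le2\pi(\pi/2)^{2n-3}$. Since $(\pi/2)^4<2\pi^2/3$, the cycle has the larger tail probability when $n$ is large and $t$ is small.

\section{Conclusion and discussion}\label{sec:conclusion}

For independent Gaussian features and patterns independent of the data, attrition is least favorable at given feature-specific rates. With equal variances, packing the observations into complete rows or columns is least favorable at a given overall rate. Both statements hold in distribution at every sample size.

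Three questions remain open. First, we do not know the least favorable pattern when row and column counts are both prescribed, and the second example of Section~\ref{sec:limits} indicates that it may depend on the level. Second, one may ask whether sorting each row of a general variance profile increases the norm stochastically. Third, a comparison for $\hat\lambda_1^o/\tr S_n^o$ would give exact tests when $\sigma^2$ is unknown.

\appendix
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of main results}

Let $\mathcal C$ be the class of functions $\Phi:\SS_+^q\to(0,1]$ with $-\log\Phi\in\mathcal F$. Its members are continuous, log-concave, nonincreasing and orthogonally invariant. To prove $Z\lesp Z'$, it suffices to show that
\begin{equation}\label{eq:crit}
\EE\Phi(Z^\top Z)\ge\EE\Phi(Z'^\top Z')\quad\text{for all }\Phi\in\mathcal C.
\end{equation}
Indeed, $\exp\{-k(f-t)_+\}$ belongs to $\mathcal C$ for $f\in\mathcal F$, and it decreases to $\mathbf 1\{f\le t\}$ as $k\to\infty$.

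\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Discard the empty rows and relabel the others so that $1\le n_1\le\dots\le n_d$. View the rows as vectors in $\RR^q$. Row $i$ of $X\circ B$ is $\sigma_iU_ig_i$, where the $g_i\sim\mathcal N(0,I_{n_i})$ are independent and $U_i\in\RR^{q\times n_i}$ is the isometry onto the observed coordinates.

Fix $\Phi\in\mathcal C$. Put $\Phi_d=\Phi$ and, for $i=d,\dots,1$,
\[
\Phi_{i-1}(W)=\min_U\EE\,\Phi_i(W+\sigma_i^2Ug_ig_i^\top U^\top),
\]
where $U$ ranges over the $q\times n_i$ isometries. By Lemma~\ref{lem:closure}, every $\Phi_i$ belongs to $\mathcal C$.

Let $W_i=\sum_{k\le i}\sigma_k^2U_kg_kg_k^\top U_k^\top$. Since $g_i$ is independent of $W_{i-1}$,
\begin{equation}\label{eq:dp}
\EE\{\Phi_i(W_i)\mid W_{i-1}\}\ge\Phi_{i-1}(W_{i-1}).
\end{equation}
Hence $\EE\Phi(W_d)\ge\Phi_0(0)$.

Define $U_i^*$ and $W_i^*$ in the same way for $B^*$. The range of $W^*_{i-1}$ lies in the span of the first $n_i$ coordinate vectors, which is the range of $U_i^*$. By Lemma~\ref{lem:step}, $U_i^*$ attains the minimum that defines $\Phi_{i-1}(W^*_{i-1})$. So \eqref{eq:dp} is an equality for $B^*$ at every step, and $\EE\Phi(W_d^*)=\Phi_0(0)$. This proves \eqref{eq:crit}.
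\end{proof}

For the next proof, let $\nu=(\nu_1,\dots,\nu_\ell)$ be a vector of nonnegative integers with $0\le\ell\le d$. Let $T_\nu$ be the $\ell\times\ell$ lower triangular matrix with independent entries, distributed as $\mathcal N(0,1)$ below the diagonal and as $\chi_{\nu_1},\dots,\chi_{\nu_\ell}$ on it, where $\chi_0=0$. For such a $\nu$, and for a Young diagram $D$ with row lengths $n_1\ge\dots\ge n_d\ge0$, define the $d$-element multisets
\[
c(\nu)=\{\nu_1+\ell,\dots,\nu_\ell+\ell,\ \ell+1,\dots,d\},\qquad c(D)=\{n_i+i:i\in[d]\}.
\]
The second is the invariant of rook equivalence \citep{goldman}. We write $\prec$ for majorization.

\begin{proof}[Proof of Theorem~\ref{thm:total}]
(a) For an integer $s$,
\[
\sharp\{(i,j)\in D:i+j>s\}=\sum_{i=1}^d\{(n_i+i-s)_+-(i-s)_+\}.
\]
The multisets $c(D)$ and $c(D')$ have equal sums, so \eqref{eq:anti} says that $c(D)\prec c(D')$. By Lemma~\ref{lem:tri}(c), it suffices to prove that $T_\nu\lesp T_{\nu'}$ whenever $\nu$ and $\nu'$ have positive entries and $c(\nu)\prec c(\nu')$.

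Let $\ell$ and $\ell'$ be their lengths. Then $\ell'\le\ell$. Otherwise $\ell+1$ would belong to $c(\nu)$ while all elements of $c(\nu')$ are at least $\ell'+1$, contradicting $\min c(\nu)\ge\min c(\nu')$. If $c(\nu)=c(\nu')$, the same argument gives $\ell=\ell'$. In that case $\nu'$ is a permutation of $\nu$, and Lemma~\ref{lem:tri}(a) applies.

Suppose $c(\nu)\ne c(\nu')$. Remove the common elements $\ell+1,\dots,d$ from both multisets, which preserves majorization. Muirhead's lemma \citep[Section~5.D]{marshall} states that an integer vector majorized by another is obtained from it, up to order, by successive transfers of one unit from an entry to an entry smaller by at least two. Reverse the last transfer. This gives $j\ne k$ with $\nu_j\ge\nu_k$ such that the vector $\tilde\nu$, obtained by replacing $(\nu_j,\nu_k)$ with $(\nu_j+1,\nu_k-1)$, satisfies $c(\tilde\nu)\prec c(\nu')$.

By Lemma~\ref{lem:transfer}, $T_\nu\lesp T_{\tilde\nu}$. If $\tilde\nu_k=0$, Lemma~\ref{lem:tri}(a,b) replaces $\tilde\nu$ by a positive vector with the same multiset $c$ and the same law of singular values. Now repeat the step. Each step strictly increases the sum of squares of $c$, an integer bounded by the sum of squares of $c(\nu')$. So the process ends at $c(\nu')$.

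(b) By transposition, assume $d\le n$. Let $D$ be the Young diagram obtained by sorting the rows of $B^*$. Theorem~\ref{thm:rows} gives $Y\circ B\lesp Y\circ D$. Lemma~\ref{lem:packed} and part (a) give $Y\circ D\lesp Y\circ L_N$.

It remains to complete the partial row of $L_N$, if there is one. For $f\in\mathcal F$ and $W\in\SS_+^q$, the set $\{x:f(W+xx^\top)\le t\}$ is closed, convex and symmetric. By \citet{anderson}, the measure of such a set under a centered Gaussian law does not increase when the covariance increases. Conditioning on the complete rows finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Take $\sigma=1$ and $Z=Y\circ B$. The upper bound follows from \eqref{eq:gordon}.

For the lower bound, fix $k$ and expand $\EE\tr(ZZ^\top)^k$ by Wick's formula. Every pairing of the $2k$ factors contributes a nonnegative amount. A noncrossing pairing $\pi$ folds the cycle of indices into a tree with $k$ edges, $a(\pi)$ row vertices and $k+1-a(\pi)$ column vertices. Its contribution is the number of labelings of this tree, not necessarily injective, that send every edge to an observed cell. Sidorenko's inequality for trees \citep{sidorenko} states that this number is at least $d^{a(\pi)}n^{k+1-a(\pi)}\{N/(dn)\}^k$. Therefore
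\[
\EE(\hat\lambda_1^o)^k\ge\frac{\EE\tr(ZZ^\top)^k}{dn^k}\ge\Big(\frac N{dn}\Big)^k\sum_{\pi\text{ noncrossing}}\Big(\frac dn\Big)^{a(\pi)-1}\longrightarrow p^k\mu_k,
\]
where $\mu_k$ is the $k$-th moment of the Marchenko--Pastur law with ratio $\gamma$.

Since $\|Z\|$ is a $1$-Lipschitz function of $Y$, Gaussian concentration gives $(\EE\|Z\|^{2k})^{1/(2k)}\le\EE\|Z\|+C_k$ and $\|Z\|=\EE\|Z\|+O_p(1)$. Hence $\liminf\EE\|Z\|/\sqrt n\ge\sqrt p\,\mu_k^{1/(2k)}$. The right side tends to $\sqrt{v_-}$ as $k\to\infty$, which proves the lower bound.

For the converse, let $\gamma\le1$ and $a\in[p,1]$. Observe the entries of the first $\lfloor ad\rfloor$ rows independently with probability $p/a$, and leave the other rows empty. The nonempty block has i.i.d. centered entries with variance $p/a$ and finite fourth moment. By \citet{yin}, $\hat\lambda_1^o\to(p/a)(1+\sqrt{a\gamma})^2$. This limit is continuous in $a$ and equals $v_+$ at $a=p$ and $v_-$ at $a=1$. For $\gamma>1$, use the first $\lfloor an\rfloor$ columns instead, which gives the limit $(p/a)(\sqrt a+\sqrt\gamma)^2$.
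\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
By Theorem~\ref{thm:rows}, it suffices to treat $Z=Y\circ B^*$. Remove its empty columns, and let $d_j$ be the height of column $j\in[n_1]$. Let $H=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, so that $\lambda_{\max}(H)=\|Z\|$.

Corollary~2.3 of \citet{bcsvh}, together with the formula of \citet{lehner} quoted there as (1.6), gives the following. For a centered symmetric Gaussian matrix $H$ of size $K$, put $\kappa=\|{\rm Cov}(H)\|^{1/2}$ and
\[
w_0=\inf_{M>0}\lambda_{\max}(M^{-1}+\EE HMH).
\]
Then $|\lambda_{\max}(H)-w_0|\le C\kappa^{1/2}\|\EE H^2\|^{1/4}\log^{3/4}K+C\kappa t$ with probability at least $1-e^{-t^2}$. In our case $\kappa^2=2$, $\|\EE H^2\|\le q$ and $K\le2q$. It remains to show that $w_0^2=\tau$.

The diagonal of $\EE HMH$ depends only on the diagonal of $M$, and $\EE HMH$ is diagonal when $M$ is. Also $(M^{-1})_{uu}\ge1/M_{uu}$. So the infimum may be restricted to diagonal $M$. Thus $w_0$ is the infimum of the $w$ for which there are positive $\xi_i,\zeta_j$ with
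\begin{equation}\label{eq:system}
\frac1{\xi_i}+\sum_{j\le n_i}\zeta_j\le w\quad(i\in[d]),\qquad
\frac1{\zeta_j}+\sum_{i\le d_j}\xi_i\le w\quad(j\in[n_1]).
\end{equation}
If \eqref{eq:system} has a positive solution, it has one with equality throughout. To see this, iterate $\xi_i\leftarrow(w-\sum_{j\le n_i}\zeta_j)^{-1}$ and $\zeta_j\leftarrow(w-\sum_{i\le d_j}\xi_i)^{-1}$ from zero. The iterates increase and stay below the given solution.

Take a solution with equality, and follow the boundary of the diagram from $(0,n_1)$ to $(d,0)$. Row step $i$ goes from $(i-1,n_i)$ to $(i,n_i)$, and column step $j$ goes from $(d_j,j)$ to $(d_j,j-1)$. At the point $(i,j)$, put
\begin{equation}\label{eq:path}
\alpha=w-\sum_{j'\le j}\zeta_{j'},\qquad\eta=w-\sum_{i'\le i}\xi_{i'}.
\end{equation}
The equalities say that $\xi_i\alpha=1$ along row step $i$ and $\zeta_j\eta=1$ along column step $j$. So a row step lowers $\alpha\eta$ by one and a column step raises it by one. Hence $z=\alpha\eta+i+j$ is constant along the path.

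Along the path, $\alpha$ is nondecreasing and starts at $1/\xi_1$, while $\eta$ is nonincreasing and ends at $1/\zeta_1$. Both are therefore positive, and $z>\max_i(n_i+i)$. Row step $i$ divides $\eta$ by $1+1/(z-n_i-i)$. At the start $\eta=w$, and at the end $\alpha=w$ and $\eta=(z-d)/w$. Therefore $w^2=\Psi(z)$, which gives $w_0^2\ge\tau$.

Conversely, let $z>\max_i(n_i+i)$ and $w=\Psi(z)^{1/2}$. Start from $\eta=w$ and $\alpha=(z-n_1)/w$. At row step $i$, set $\xi_i=1/\alpha$ and subtract it from $\eta$. At column step $j$, set $\zeta_j=1/\eta$ and add it to $\alpha$. Then $\alpha\eta=z-i-j>0$ throughout, so all these quantities stay positive. The final value of $\eta$ is $w(z-d)/\Psi(z)=(z-d)/w$, so the final value of $\alpha$ is $w$. Thus \eqref{eq:path} holds, and \eqref{eq:system} holds with equality. This gives $w_0^2\le\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mate}]
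Set $\hat\lambda^o_{d+1}=0$. Deleting the rows in $I$ and using interlacing gives
\begin{equation}\label{eq:interlace}
\hat\lambda^o_{r+1}\le\sigma^2\|Y\circ B\|^2/n.
\end{equation}

(a) The bound follows from \eqref{eq:interlace} and Theorems~\ref{thm:rows} and \ref{thm:total}. For minimality, take $\Sigma=\sigma^2I_d$ and the pattern $B^*$ or $L_N$. By the definition of a quantile, any smaller threshold is exceeded with probability greater than $\beta$.

(b) Let $m=\lceil N/q\rceil$, so that $m/q$ has a positive limit. By \citet{johnstone}, $\sigma^2\|Y_{m\times q}\|^2/n=v+O_p(n^{-2/3})$. With \eqref{eq:interlace} and Theorem~\ref{thm:total}(b), this proves the first claim.

For the second claim, divide row $i\in I$ of $X^o$ by $\sigma_i\sqrt{n_i}$. The Gram matrix of these $r$ rows has mean $I_r$, and its entries have variance at most $2/\min_{i\in I}n_i$. It therefore tends to $I_r$ in probability. Interlacing gives $\hat\lambda_r^o\ge(1-o_p(1))\min_{i\in I}\sigma_i^2n_i/n$, while $v+\epsilon_n\to\sigma^2v_+$.
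\end{proof}

\section{Technical lemmas}

We use the theorem of \citet{prekopa} that integrating a log-concave function over some of its variables leaves a log-concave function of the others.

\begin{lemma}\label{lem:closure}
Let $\Phi\in\mathcal C$, $\sigma>0$, $m\in[q]$ and $g\sim\mathcal N(0,I_m)$. Then
\[
\Phi'(W)=\min_U\EE\Phi(W+\sigma^2Ugg^\top U^\top)
\]
belongs to $\mathcal C$, where $U$ ranges over the $q\times m$ isometries.
\end{lemma}

\begin{proof}
For fixed $U$, the map $(W,g)\mapsto W+\sigma^2Ugg^\top U^\top$ is convex in the Loewner order. Since $\log\Phi$ is concave and nonincreasing, the integrand is jointly log-concave in $(W,g)$. The Gaussian density is log-concave too, so by Pr\'ekopa's theorem the expectation is log-concave in $W$. It is also nonincreasing in $W$, and both properties pass to a pointwise minimum.

The expectation is jointly continuous in $(W,U)$ with values in $(0,1]$. The set of isometries is compact and invariant under left multiplication by orthogonal matrices. Hence $\Phi'$ is continuous, takes values in $(0,1]$, and is orthogonally invariant.
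\end{proof}

\begin{lemma}[\citealp{fjp}]\label{lem:fjp}
Let $u$ be uniform on the unit sphere of $\RR^m$, and let $A\in\RR^{m\times m}$ satisfy $\|A\|\le1$. If $h$ is positive, continuous, even and log-concave on the closed unit ball, then $\EE h(Au)\ge\EE h(u)$.
\end{lemma}

\begin{proof}
The cited theorem states that $\PP\{u\in AK\}\le\PP\{u\in K\}$ for every closed, convex, symmetric set $K$. For invertible $A$, apply it to $K=A^{-1}\{y:|y|\le1,\ h(y)\ge t\}$ and integrate over $t$. Singular $A$ follow by continuity.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Phi\in\mathcal C$, $W\in\SS_+^q$, $\sigma>0$ and $g\sim\mathcal N(0,I_m)$. Let $U$ and $V$ be $q\times m$ isometries such that the range of $V$ contains the range of $W$. Then
\[
\EE\Phi(W+\sigma^2Ugg^\top U^\top)\ge\EE\Phi(W+\sigma^2Vgg^\top V^\top).
\]
\end{lemma}

\begin{proof}
If $m=q$ the two sides are equal, so let $m<q$. Write $W=VS^2V^\top$ with $S\in\SS_+^m$. Write $\sigma g=\rho u$, where $u$ is uniform on the unit sphere and independent of $\rho=\sigma|g|$. Condition on $\rho$. For $|y|\le1$, define
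\[
\Gamma(y)=\begin{pmatrix}S^2&\rho Sy\\ \rho y^\top S&\rho^2\end{pmatrix}
=\begin{pmatrix}S&0\\0&\rho\end{pmatrix}\begin{pmatrix}I_m&y\\y^\top&1\end{pmatrix}\begin{pmatrix}S&0\\0&\rho\end{pmatrix},
\qquad h(y)=\Phi(\Gamma(y)).
\]
The matrix $\Gamma(y)$ is positive semidefinite and affine in $y$, and $\Gamma(-y)$ is its conjugate by $\diag(I_m,-1)$. So $h$ is continuous, log-concave and even.

Let $R$ be the $(m+1)\times q$ matrix formed by placing the row $\rho u^\top U^\top$ below $SV^\top$. Then
\[
R^\top R=W+\rho^2Uuu^\top U^\top,\qquad RR^\top=\Gamma(V^\top Uu).
\]
These matrices have the same nonzero eigenvalues. Hence the conditional expectation on the left side of the lemma is $\EE h(V^\top Uu)$. Taking $U=V$ shows that the one on the right is $\EE h(u)$. Since $\|V^\top U\|\le1$, Lemma~\ref{lem:fjp} applies.
\end{proof}

The next lemma is a version of the Bartlett decomposition. For complex entries, the symmetry in part (a) can also be read from the joint densities of \citet{adler} and \citet{cheliotis}.

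\begin{lemma}\label{lem:tri}
\begin{itemize}
\item[(a)] If $\nu'$ is a permutation of $\nu$, then $T_{\nu'}\eqsp T_\nu$.
\item[(b)] $T_{(\nu_1,\dots,\nu_\ell,0)}\eqsp T_{(\nu_1+1,\dots,\nu_\ell+1)}$, and the two index vectors have the same multiset $c$.
\item[(c)] For every Young diagram $D\subset[d]\times[n]$, there is a possibly empty vector $\nu$ of positive integers with $Y\circ D\eqsp T_\nu$ and $c(\nu)=c(D)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to exchange $\nu_k$ and $\nu_{k+1}$. Condition on the diagonal block in rows and columns $k,k+1$. The matrices $\left(\begin{smallmatrix}a&0\\g&b\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}b&0\\g&a\end{smallmatrix}\right)$ have the same Frobenius norm and determinant, hence the same singular values. So one is turned into the other by an orthogonal transformation of these two rows and another of these two columns. Outside the block, these rows and columns contain only zero blocks and independent standard Gaussian blocks, whose joint law is preserved.

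(b) The last column of $T_{(\nu,0)}$ is zero. For $k=\ell,\dots,1$ in turn, rotate rows $k$ and $\ell+1$ so as to annihilate entry $(\ell+1,k)$. Entry $(k,k)$ becomes a $\chi_{\nu_k+1}$ variable. To the right of column $k$ both rows are zero. To the left they contain independent standard Gaussians that are independent of the rotation, and these keep their law. At the end the last row is zero. The equality of the multisets follows from the definition of $c$.

(c) We use induction on $d$, the case $d=0$ being trivial. Let $D'$ consist of rows $2,\dots,d$, and let $\nu'$, of length $\ell'$, be its vector. The matrix $Y\circ D'$ has rank $\ell'$ almost surely and its rows lie in $\RR^{n_1}$, so $\ell'\le n_1$.

The first row of $Y\circ D$ is an independent standard Gaussian vector in $\RR^{n_1}$. By its rotation invariance, the law of the singular values of $Y\circ D$ depends on the other rows only through their singular values. We may therefore replace those rows by $(T_{\nu'},0)\in\RR^{\ell'\times n_1}$. Move the first row to the bottom and rotate the last $n_1-\ell'$ columns. This gives $Y\circ D\eqsp T_\nu$ with $\nu=(\nu',n_1-\ell')$.

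Both $c(\nu)$ and $c(D)$ arise from the $(d-1)$-element multiset $c(\nu')=c(D')$ by adding one to each element and adjoining $n_1+1$. So they are equal. If $n_1=\ell'$, apply (b) to remove the zero entry.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $j\ne k$ and $\nu_j\ge\nu_k\ge1$. Obtain $\tilde\nu$ from $\nu$ by replacing $(\nu_j,\nu_k)$ with $(\nu_j+1,\nu_k-1)$. Then $T_\nu\lesp T_{\tilde\nu}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tri}(a), take $(j,k)=(1,2)$, and write $a=\nu_1$, $b=\nu_2$. Decompose
\[
T_\nu=\begin{pmatrix}S&0\\G&R\end{pmatrix},\qquad S=\begin{pmatrix}t_1&0\\g&t_2\end{pmatrix}.
\]
Fix $\Phi\in\mathcal C$ and condition on $R$. For $W\in\SS_+^2$, put
\[
\varphi(W)=\EE_G\,\Phi\big(\diag(W,0)+(G,R)^\top(G,R)\big),
\]
so that the conditional expectation of $\Phi(T_\nu^\top T_\nu)$ is $\EE\varphi(S^\top S)$. The integrand is jointly log-concave in $(W,G)$, as in Lemma~\ref{lem:closure}, so $\varphi$ is log-concave. It is orthogonally invariant, because $GO$ has the law of $G$ for every orthogonal $2\times2$ matrix $O$. Hence $\delta\mapsto\varphi(\diag(x+\delta,x-\delta))$ is even and log-concave, and so nonincreasing in $|\delta|$. In other words, at a fixed trace, $\varphi(W)$ is a nondecreasing function of $\det W$.

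Write $t_1^2=s\theta$ and $t_2^2=s(1-\theta)$, where $s\sim\chi^2_{a+b}$ and $\theta\sim{\rm Beta}(a/2,b/2)$ are independent. Then $S^\top S$ has trace $s+g^2$ and determinant $s^2\theta(1-\theta)$. Passing to $\tilde\nu$ leaves the law of $(s,g)$ unchanged. By \eqref{eq:crit}, it remains to show that it makes $\theta(1-\theta)$ stochastically smaller.

If $b=1$, the new value of $\theta(1-\theta)$ is zero. If $b\ge2$, define $\omega$ by $\theta/(1-\theta)=e^{2\omega}$, so that $\theta(1-\theta)=(2\cosh\omega)^{-2}$. The density of $|\omega|$ at $x>0$ is proportional to
\[
\cosh\{(a-b)x/2\}\,(\cosh x)^{-(a+b)/2}.
\]
The ratio of the new density to the old one is proportional to $\cosh x+\tanh\{(a-b)x/2\}\sinh x$. This is increasing in $x$ because $a\ge b$. So $|\omega|$ becomes stochastically larger, as required.
\end{proof}

The last lemma uses the two-variable case of the growth bounds of \citet{clements}, which we prove directly.

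\begin{lemma}\label{lem:packed}
Let $d\le n$, and let $D\subset[d]\times[n]$ be a Young diagram with $N$ cells. Then \eqref{eq:anti} holds with $D'=L_N$.
\end{lemma}

\begin{proof}
Let $I_t=\{i\in[t]:(i,t+1-i)\in D\}$ and $h_t=\sharp I_t$. If $i\in I_{t+1}$, then $i\in I_t$ provided $i\le t$, and $i-1\in I_t$ provided $i\ge2$. This has two consequences.
\begin{itemize}
\item[(i)] If $h_t<t$, then $h_{t+1}\le h_t$. Choose $i_0\in[t]\setminus I_t$, so that $i_0,i_0+1\notin I_{t+1}$. The map that fixes $i<i_0$ and sends $i>i_0+1$ to $i-1$ injects $I_{t+1}$ into $I_t$.
\item[(ii)] If $t\ge n$, then $h_{t+1}\le(h_t-1)_+$. Here $1,t+1\notin I_{t+1}$, so $I_t$ contains both $I_{t+1}$ and $I_{t+1}-1$. Their union has more than $h_{t+1}$ elements unless it is empty.
\end{itemize}

Write $N=kn+\rho$ with $0\le\rho<n$, and put $e_t=(\min\{t,k,n+k-t\})_+$. The counts for $L_N$ are $h_t^L=e_t+\mathbf 1\{k<t\le k+\rho\}$, and $h_t^L\le t$. If $h_t\ge h_t^L$ for all $t$, the two sequences are equal, because both sum to $N$.

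Otherwise, let $t_0$ be the first index with $h_{t_0}<h^L_{t_0}$. Then $h_t\le e_t$ and $h_t<t$ hold at $t=t_0$. Both inequalities pass from $t$ to $t+1$. For $t<n$ this follows from (i) and $e_{t+1}\ge e_t$. For $t\ge n$ it follows from (ii) and $e_{t+1}=(e_t-1)_+$.

Thus $h_t\ge h_t^L$ for $t<t_0$ and $h_t\le h_t^L$ for $t\ge t_0$. Since the totals agree, $\sum_{t\ge s}h_t\le\sum_{t\ge s}h_t^L$ for every $s$. This is \eqref{eq:anti}.
\end{proof}

\end{document}
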